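# A Sharp Factor of Two for Block-Preserving Low-Rank Approximation of Reducible Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best rank-$(r,r,\lambda)$ approximation, with a common factor in the first two modes, is studied for tensors whose slices are symmetric and block diagonal with the same $q$ blocks. For a single matrix, each column of the optimal factor can be chosen inside one block, and spectral partitioning rests on this fact. It is shown that for tensors some factor of this kind always captures at least half of the squared norm captured by the best approximation. The constant is optimal: for large $\nu=\min(q,r)$, the worst ratio over all tensors and all $\lambda$ is $2-\Theta((\log\log\nu/\log\nu)^2)$. The tensors giving the lower bound have $\lambda\le\sqrt\nu$ slices, each the normalized adjacency matrix of a weighted graph whose connected components are the blocks. For these tensors, every optimal subspace is nearly orthogonal, in the mean square sense, to every $r$-dimensional subspace that respects the blocks.

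## 1. Introduction

The eigenvectors of a disconnected graph can be chosen so that each is supported on one component. This is the starting point of spectral partitioning [11]. Eldén and Dehghan [6] extended the method to a sequence of graphs, stored as the slices of a tensor $\mathcal A$. In place of eigenvectors they use a solution of

$$
\Phi=\max\big\{\|\mathcal A\cdot(U,U,W)\|^2:\ U^{\mathsf T}U=I_r,\ W^{\mathsf T}W=I_\lambda\big\}. \tag{1.1}
$$

For two irreducible blocks, $r=2$ and $\lambda\le2$, they show that a *unique* solution can be represented with each column of $U$ supported in one block [6, Lemma 5.1]. We call such a $U$ *split*. A further hypothesis gives *indicator form*, with one column for each block [6, Proposition 5.2]. Nearly reducible tensors are then treated by perturbation theory [7].

We ask how much of this remains true for $q$ blocks and rank $r$ when uniqueness is not assumed. Let $\Psi$ be the maximum in (1.1) over split $U$, and put

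$$
\nu=\min(q,r),\qquad \delta(\nu)=\Big(\frac{\log\log\nu}{\log\nu}\Big)^2 .
$$

We prove that $\Phi\le2\Psi$ for every tensor with symmetric, block diagonal slices. Moreover, there are absolute constants $c,C>0$ such that, whenever $\nu$ is large enough,

$$
2-C\,\delta(\nu)\ \le\ \sup_{\mathcal A\ne0,\ \lambda}\ \frac{\Phi}{\Psi}\ \le\ 2-c\,\delta(\nu). \tag{1.2}
$$

The lower bound comes from tensors that are normalized as in [6], and in which any single slice determines the partition exactly. Nevertheless, the mean squared cosine of the principal angles between any optimal $U$ and any split matrix of the same size tends to zero as $\nu\to\infty$. Thus, for many components, the structure theorem does not extend even in approximate form without an additional hypothesis.

Section 2 fixes the notation. Section 3 reviews the cases in which nothing is lost and gives a small example with $\Phi>\Psi$. The upper bound is proved in Section 4, and the matching construction is given in Section 5. Two probabilistic lemmas are proved in the appendices.

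The closest earlier work is [6]. We know of no earlier bound on $\Phi/\Psi$ beyond the estimate $\Phi\le\lambda\Psi$, which follows from the matrix case. Preservation of other tensor structures under approximation is studied in [4, 12], and sharp worst-case bounds for the higher order SVD are given in [9]. Our proofs use a coupling theorem of Wang and Wang [14] and the graphs of Erdős and Sachs [8]. They also borrow ideas from pipage rounding [1], correlated sampling [2, 3], and the Alon–Boppana bound [10, 13], as indicated where they occur.

## 2. Tensor Notation and Preliminaries

All matrices and tensors are real. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\preceq$ for the semidefinite order, $P^+$ for the pseudoinverse, and $x_+=\max(x,0)$. Logarithms are natural.

### 2.1. Best Rank-$(r,r,\lambda)$ Approximation

Let $\mathcal A\in\mathbb R^{m\times m\times n}$ have symmetric slices $A_l=\mathcal A(:,:,l)$, and let $1\le r\le m$ and $1\le\lambda\le n$. For $U\in\mathbb R^{m\times r}$ and $W\in\mathbb R^{n\times\lambda}$ with orthonormal columns, the core tensor $\mathcal A\cdot(U,U,W)$ has the slices

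$$
F_k=U^{\mathsf T}B_kU,\qquad B_k=\sum_{l=1}^n W_{lk}A_l,\qquad k=1,\dots,\lambda .
$$

The best approximation with factors $(U,U,W)$ has squared error $\|\mathcal A\|^2-\sum_k\|F_k\|^2$, see [5]. So (1.1) is the best approximation problem with a common factor in the first two modes.

For fixed $W$ we define a quadratic form on symmetric matrices,

$$
f(P)=\sum_k\operatorname{tr}(PB_kPB_k).
$$

Then $f(UU^{\mathsf T})=\sum_k\|F_k\|^2$. Also, $0\preceq P\preceq P'$ implies $f(P)\le f(P')$.

### 2.2. Reducible Tensors and Split Factors

Fix a partition of $\{1,\dots,m\}$ into nonempty sets $\mathcal I_1,\dots,\mathcal I_q$. "Block diagonal" always refers to this partition. We call $\mathcal A$ a *$q$-block tensor* if all its slices are symmetric and block diagonal. The matrices $B_k$ then have the same form.

A matrix $U$ with orthonormal columns is *split* if $UU^{\mathsf T}$ is block diagonal. Equivalently, its range has an orthonormal basis in which each vector is supported in one $\mathcal I_a$. The $r$ vectors may be distributed among the blocks in any way.

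For a general $U$, let $U_a$ be obtained by setting the rows outside $\mathcal I_a$ to zero, and put $T_a=U_a^{\mathsf T}U_a$. For a $q$-block tensor,

$$
\sum_aT_a=I_r,\qquad F_k=\sum_aU_a^{\mathsf T}B_kU_a. \tag{2.1}
$$

### 2.3. Normalized Slices

A weighted graph, possibly with loops, with weight matrix $A_0$ and diagonal degree matrix $D_0$ has the normalized adjacency matrix $D_0^{-1/2}A_0D_0^{-1/2}$.

Every symmetric, entrywise positive matrix $A$ with spectral radius $1$ is of this form. Indeed, if $Ax=x$ with $x>0$, then the weights $x_iA_{ij}x_j$ give the degrees $x_i^2$.

## 3. Background: Matrices, Unique Solutions, and a Small Example

The next observation covers the classical case and, for $q=r=2$, the conclusion of [6, Lemma 5.1].

**Proposition 3.1.** *Let $\mathcal A$ be a $q$-block tensor. If $\lambda=1$, or if all solutions of (1.1) have the same projector $UU^{\mathsf T}$, then $\Phi=\Psi$.*

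*Proof.* For $\lambda=1$ and fixed $W$, the maximum is attained at $r$ eigenvectors of $B_1$ with eigenvalues of largest modulus. These can be chosen inside the blocks.

For the second case, let $\Sigma$ be a diagonal sign matrix that is constant on each $\mathcal I_a$. Since $\Sigma A_l\Sigma=A_l$, replacing $U$ by $\Sigma U$ gives another solution. Hence $UU^{\mathsf T}$ commutes with every such $\Sigma$, and so it is block diagonal. ∎

Uniqueness is therefore not a mild genericity assumption here: it forces the conclusion by symmetry. Without it, one cannot simply delete the off-diagonal blocks of an approximation, because this can raise the rank from $r$ to $qr$.

**Example 3.2.** Let $q=r=2$ and $n=\lambda=3$. Let the two blocks have the slices

$$
\begin{pmatrix}7&0\\0&0\end{pmatrix},\ \begin{pmatrix}0&0\\0&4\end{pmatrix},\ \begin{pmatrix}0&4\\4&0\end{pmatrix}
\qquad\text{and}\qquad
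\begin{pmatrix}4&0\\0&0\end{pmatrix},\ \begin{pmatrix}0&0\\0&7\end{pmatrix},\ \begin{pmatrix}0&4\\4&0\end{pmatrix}.
$$

Two columns in one block capture $97$. A unit vector $x$ in the first block, with $p=x_1^2$, captures $49p^2+16(1-p)^2+64p(1-p)\le49$, with equality at $p=1$. The second block is analogous, so $\Psi=98$.

However, the columns $(2,0,1,0)^{\mathsf T}/\sqrt5$ and $(0,1,0,2)^{\mathsf T}/\sqrt5$ capture $2(32/5)^2+2(16/5)^2=102.4$. By continuity, $\Phi>\Psi$ on an open set of 2-block tensors, and uniqueness fails throughout that set.

## 4. Split Approximations of Reducible Tensors

In this section $\mathcal A$ is a $q$-block tensor and $W$ is fixed. We compare both $\Phi$ and $\Psi$ with a quantity built from

$$
h(s,t)=\frac{st}{s+t},\qquad z(s,t)=\frac{\min(s,t)}{\max(s,t)} .
$$

Let $P\succeq0$ be block diagonal. Take a spectral decomposition $P=\sum_{a,i}y_{ai}x_{ai}x_{ai}^{\mathsf T}$, where $y_{ai}>0$ and the orthonormal vectors $x_{ai}$ are supported in $\mathcal I_a$. Put

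$$
b_{aij}=\Big(\sum_k(x_{ai}^{\mathsf T}B_kx_{aj})^2\Big)^{1/2},\qquad
H(P)=\sum_{a,i,j}h(y_{ai},y_{aj})\,b_{aij}^2. \tag{4.1}
$$

All sums over $i,j$ run over ordered pairs and include $i=j$.

### 4.1. Rounding to a Split Factor

The first lemma is a matrix version of pipage rounding [1].

**Lemma 4.1.** *If $P$ is block diagonal, $0\preceq P\preceq I$ and $\operatorname{tr}P\le r$, then $f(P)\le\Psi$.*

*Proof.* By monotonicity of $f$ it suffices to consider the compact convex set of such matrices with trace exactly $r$. Among the maximizers of $f$ on this set, choose $P$ with $\|P\|$ maximal. We show that $P$ is a projector, which proves the lemma.

Suppose it is not. As the trace is an integer, two eigenvalues lie in $(0,1)$. Choose corresponding orthonormal eigenvectors $x,x'$, each supported in a single block. Put

$$
Z=xx^{\mathsf T}-x'x'^{\mathsf T},\qquad X=xx'^{\mathsf T}+x'x^{\mathsf T}.
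$$

If the two blocks are different, then $x^{\mathsf T}B_kx'=0$, and so $f(Z)\ge0$. If they coincide, then $X$ is also block diagonal, and

$$
f(Z)+f(X)=\sum_k(x^{\mathsf T}B_kx+x'^{\mathsf T}B_kx')^2\ge0 .
$$

In either case there is $Y\in\{X,Z\}$ such that $f(Y)\ge0$ and $P\pm\epsilon Y$ belong to the set for small $\epsilon>0$. Since

$$
f(P+\epsilon Y)+f(P-\epsilon Y)=2f(P)+2\epsilon^2f(Y),
$$

both matrices are maximizers. One of them has larger norm than $P$, a contradiction. ∎

Applied directly, Lemma 4.1 gives $b_{aij}^2$ the weight $y_{ai}y_{aj}$, which is too small when the eigenvalues are small. We therefore replace the eigenvalues by random numbers that tend to be large simultaneously within each block.

**Proposition 4.2.** *There is an absolute constant $\gamma\in(0,1]$ with the following property. Let $P$ be block diagonal with $0\preceq P\preceq I$ and $\operatorname{tr}P=r$, and let each block have rank at most $r$. Then*

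$$
\sum_{a,i,j}\big(1+\gamma z(y_{ai},y_{aj})\big)\,h(y_{ai},y_{aj})\,b_{aij}^2\le\Psi .
$$

*In particular, $H(P)\le\Psi$.*

*Proof.* For $y\in(0,1]$ and $u,u'\in[0,1]$, let $\bar y=\min(y,\tfrac12)$ and $\kappa_y=(2y-1)_+$, and define

$$
g_y(u)=\Big(1-\frac{1-u}{2\bar y}\Big)_+,\qquad p_y(u,u')=\min\{1,\ g_y(u)+\kappa_yu'\}. \tag{4.2}
$$

Note that $\int_0^1g_y+\kappa_y/2=y$.

With block $a$ we associate the two functions

$$
u\mapsto\sum_ig_{y_{ai}}(u),\qquad u'\mapsto\sum_i\kappa_{y_{ai}}u'.
$$

These $2q$ functions are continuous, convex and nondecreasing, and they vanish at $0$. By the rank assumption each is at most $r$. Their integrals add up to $\operatorname{tr}P=r$. By Lemma A.1 there are random variables $u_a,u_a'$, each uniform on $[0,1]$, for which the $2q$ function values add up to $r$ almost surely.

Hence the random matrix

$$
\widetilde P=\sum_{a,i}p_{y_{ai}}(u_a,u_a')\,x_{ai}x_{ai}^{\mathsf T}
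$$

almost surely satisfies the hypotheses of Lemma 4.1. Therefore

$$
\Psi\ge\mathbb E f(\widetilde P)=\sum_{a,i,j}\mathbb E\big[p_{y_{ai}}(u_a,u_a')\,p_{y_{aj}}(u_a,u_a')\big]\,b_{aij}^2 .
$$

Lemma B.1 bounds each expectation from below by $(1+\gamma z)h$, whatever the joint distribution of $u_a$ and $u_a'$. ∎

The function $h$ is suggested by correlated sampling [2, 3]. If all $T_a$ are diagonal, each column of $U$ defines a probability distribution on the blocks. Sampling with common exponential clocks then sends two columns, with probabilities $s$ and $t$ for a given block, both to that block with probability at least $h(s,t)$. Proposition 4.2 replaces this argument when the $T_a$ do not commute.

### 4.2. A Harmonic Mean Bound for the Core Tensor

**Lemma 4.3.** *Let $U^{\mathsf T}U=I_r$, let $G_1,\dots,G_q\in\mathbb R^{r\times r}$ be symmetric positive definite, and put $P=\sum_aU_aG_aU_a^{\mathsf T}$. Then*

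$$
f(UU^{\mathsf T})^2\le2H(P)\sum_{a,k}\operatorname{tr}(F_kG_a^{-1}F_kT_a).
$$

*In particular, $f(UU^{\mathsf T})\le2H\big(\sum_aU_aU_a^{\mathsf T}\big)$.*

*Proof.* Put $P_a=U_aG_aU_a^{\mathsf T}$ and $Y_{ak}=U_aF_kU_a^{\mathsf T}$. The range of the symmetric matrix $Y_{ak}$ lies in that of $P_a$, which is spanned by the $x_{ai}$. By (2.1),

$$
f(UU^{\mathsf T})=\sum_{a,k}\langle Y_{ak},B_k\rangle=\sum_{a,k,i,j}(x_{ai}^{\mathsf T}Y_{ak}x_{aj})(x_{ai}^{\mathsf T}B_kx_{aj}). \tag{4.3}
$$

Since $1/h(s,t)=1/s+1/t$, the Cauchy–Schwarz inequality gives

$$
f(UU^{\mathsf T})^2\le H(P)\sum_{a,k,i,j}\Big(\frac1{y_{ai}}+\frac1{y_{aj}}\Big)(x_{ai}^{\mathsf T}Y_{ak}x_{aj})^2
=2H(P)\sum_{a,k}\operatorname{tr}(Y_{ak}P_a^+Y_{ak}).
$$

The last trace equals $\operatorname{tr}(F_kU_a^{\mathsf T}P_a^+U_aF_kT_a)$. The matrix $G_a^{1/2}U_a^{\mathsf T}P_a^+U_aG_a^{1/2}$ is an orthogonal projector, so $U_a^{\mathsf T}P_a^+U_a\preceq G_a^{-1}$. This proves the first claim. For the second, take $G_a=I$ and use $\sum_aT_a=I$. ∎

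### 4.3. The Upper Bound

**Theorem 4.4.** *Every $q$-block tensor satisfies $\Phi\le2\Psi$, for all $r$ and $\lambda$. Moreover, there are absolute constants $c>0$ and $\nu_0$ such that*

$$
\Phi\le\big(2-c\,\delta(\nu)\big)\Psi\qquad\text{whenever }\nu=\min(q,r)\ge\nu_0 .
$$

*Proof.* Let $(U,W)$ solve (1.1). The matrix $\sum_aU_aU_a^{\mathsf T}$ satisfies the hypotheses of Proposition 4.2. Together with Lemma 4.3 this gives $\Phi\le2\Psi$.

For the refinement we may assume $\Phi>0$ and scale $\mathcal A$ so that $\Phi=1$. Blocks with $U_a=0$ are omitted from all sums. Let $v_{a1},\dots,v_{ar}$ be an orthonormal eigenbasis of $T_a$, with eigenvalues $t_{ai}\in[0,1]$. Put

$$
w_{aij}=\sum_k(v_{ai}^{\mathsf T}F_kv_{aj})^2 .
$$

These numbers are symmetric in $i,j$, and $\sum_{i,j}w_{aij}=1$ for every $a$. Further,

$$
\sum_{a,i,j}w_{aij}t_{ai}=\sum_{a,k}\operatorname{tr}(F_k^2T_a)=1 .
$$

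Thus the weights $w_{aij}(t_{ai}+t_{aj})/2$ define a probability distribution on the triples $(a,i,j)$. In the rest of the proof $\mathbb E$ and $\mathbb P$ refer to this distribution, and $z=z(t_{ai},t_{aj})$. We derive two estimates, of which the second is useful when $z$ is usually small.

*First estimate.* Use (4.3) with $G_a=I$, $y_{ai}=t_{ai}$ and $x_{ai}=U_av_{ai}/\sqrt{t_{ai}}$, for those $i$ with $t_{ai}>0$. It gives

$$
1\le\sum_{a,i,j}\sqrt{t_{ai}t_{aj}w_{aij}}\;b_{aij}.
$$

By Cauchy–Schwarz and Proposition 4.2,

$$
1\le\Psi\sum_{a,i,j}\frac{w_{aij}(t_{ai}+t_{aj})}{1+\gamma z}\le2\Psi\,\mathbb E\frac1{1+\gamma z}\le(2-\gamma\,\mathbb Ez)\,\Psi . \tag{4.4}
$$

*Second estimate.* Let $\tau_a$ be the largest eigenvalue of $T_a$. Since $\tau_a\le\min(1,\operatorname{tr}T_a)$, we have $\sum_a\tau_a\le\nu$. Define

$$
\eta_a=\frac{\tau_a}{\nu^3},\qquad \varphi_a(t)=\frac{1}{\log(1+\nu^3)}\log\frac{\tau_a+\eta_a}{t+\eta_a}.
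$$

The function $\varphi_a$ decreases from $1$ to $0$ on $[0,\tau_a]$. For $0\le\epsilon\le\frac12$ put

$$
S=\sum_aT_a\varphi_a(T_a),\qquad \Delta_a=\varphi_a(T_a)-S,\qquad G_a=I+\epsilon\Delta_a .
$$

We have $0\preceq S\preceq I$, and hence $-I\preceq\Delta_a\preceq I$. It follows that $G_a$ is positive definite and

$$
G_a^{-1}\preceq(1+2\epsilon^2)I-\epsilon\Delta_a. \tag{4.5}
$$

We check that $P=\sum_aU_aG_aU_a^{\mathsf T}$ satisfies the hypotheses of Proposition 4.2. Its blocks have rank at most $r$. Its trace is $r$, because $\sum_a\operatorname{tr}(\Delta_aT_a)=\operatorname{tr}S-\operatorname{tr}S=0$. The nonzero eigenvalues of block $a$ are those of $T_a^{1/2}G_aT_a^{1/2}$, and $S\succeq T_a\varphi_a(T_a)$ gives

$$
T_a^{1/2}G_aT_a^{1/2}\preceq T_a+\epsilon T_a\varphi_a(T_a)(I-T_a)\preceq I .
$$

Lemma 4.3, Proposition 4.2 and (4.5) now yield $1\le2\Psi(1+2\epsilon^2-\epsilon J)$, where

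$$
J=\sum_{a,k}\operatorname{tr}(F_k\Delta_aF_kT_a)=\sum_{a,k}\operatorname{tr}(F_k\varphi_a(T_a)F_kT_a)-\sum_k\operatorname{tr}(F_kSF_k).
$$

Expanding in the bases $v_{ai}$ and then symmetrizing in $i,j$, we get

$$
J=\sum_{a,i,j}w_{aij}(t_{ai}-t_{aj})\varphi_a(t_{aj})
=\mathbb E\Big[\frac{1-z}{1+z}\,\big|\varphi_a(t_{ai})-\varphi_a(t_{aj})\big|\Big]\in[0,1].
$$

The choice $\epsilon=J/4$ gives

$$
1\le(2-J^2/4)\,\Psi. \tag{4.6}
$$

*Combination.* If $\mathbb Ez\ge1/(4\log\nu)$, then (4.4) proves the theorem, since $\delta(\nu)=o(1/\log\nu)$.

Otherwise $\mathbb P(z>1/\log\nu)\le\frac14$ by Markov's inequality. In addition,

$$
\mathbb P\big(\max(t_{ai},t_{aj})<\tau_a/\nu^2\big)\le\sum_a\frac{\tau_a}{\nu^2}\sum_{i,j}w_{aij}\le\frac1\nu .
$$

Let $\log\nu\ge3$. With probability at least $\frac12$ neither of these two events occurs. In that case $(1-z)/(1+z)\ge\frac12$ and

$$
\frac{\min(t_{ai},t_{aj})+\eta_a}{\max(t_{ai},t_{aj})+\eta_a}\le\frac1{\log\nu}+\frac1\nu\le\frac2{\log\nu}.
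$$

Therefore

$$
J\ge\frac{\log(\frac12\log\nu)}{4\log(1+\nu^3)},
$$

and (4.6) completes the proof. ∎

## 5. Tensors Whose Best Approximation Is Far from Indicator Form

We now show that Theorem 4.4 is sharp, including the order of its second term. The blocks will be built from trees, so a split factor can capture only about as many edges as vertices. The trees are balls in one regular graph of large girth, and they share its edges as slice labels. A factor that superimposes the trees can use each edge in both directions.

**Theorem 5.1.** *There are absolute constants $C$ and $\nu_1$ with the following property. For all $q,r$ with $\nu=\min(q,r)\ge\nu_1$ there is a $q$-block tensor with $n\le\sqrt\nu$ slices, each the normalized adjacency matrix of a weighted graph with connected components $\mathcal I_1,\dots,\mathcal I_q$, such that for rank $(r,r,n)$:*

(a) *$\Phi\ge(2-C\delta(\nu))\Psi$;*

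(b) *every solution $U$ of (1.1) and every split $V\in\mathbb R^{m\times r}$ satisfy*

$$
\frac1r\|U^{\mathsf T}V\|^2\le C\,\frac{\log\log\nu}{\log\nu}.
$$

The left side in (b) is the mean squared cosine of the principal angles between the two ranges.

*Proof.* Since $\lambda=n$, we may take $W=I$ throughout.

*Step 1: the construction.* Let $D=N=\lceil\log^4\nu\rceil$, and let $L$ be the largest integer with $D^{2L+5}\le\sqrt\nu$. Then $L=\Theta(\log\nu/\log\log\nu)$.

Erdős and Sachs [8] proved that for $D\ge3$ and $g\ge3$ there is a $D$-regular graph of girth at least $g$ with at most $4\sum_{t=1}^{g-2}(D-1)^t\le D^g$ vertices. Let $\Gamma$ be such a graph for $g=2L+2$, and let $|\Gamma|$ be its number of vertices. The ball of radius $L$ around any vertex $a$ induces a tree $\Gamma_a$ rooted at $a$. Its levels have sizes $d_0=1$ and $d_l=D(D-1)^{l-1}$ for $1\le l\le L$.

Form $\widehat\Gamma$ by replacing each vertex of $\Gamma$ by $N$ copies and each edge by a complete bipartite graph. Let $\widehat\Gamma_a$ be the part lying over $\Gamma_a$. The slices are indexed by the edges of $\widehat\Gamma$, so

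$$
n=N^2D|\Gamma|/2\le\sqrt\nu .
$$

Put $M=\lfloor r/(N|\Gamma|)\rfloor$ and $r'=MN|\Gamma|$. Since $N|\Gamma|\le\sqrt\nu$,

$$
r(1-\nu^{-1/2})\le r'\le r. \tag{5.1}
$$

Each vertex $a$ of $\Gamma$ gives one block. Its indices are the pairs $(i,\sigma)$, with $i$ a vertex of $\widehat\Gamma_a$ and $1\le\sigma\le M$, together with one extra index $o_e$ for each edge $e$ of $\widehat\Gamma$. Different blocks have disjoint copies of these index sets.

In block $a$, the slice $e=\{i,j\}$ is $R_e+Z_e$, defined as follows.

- The matrix $Z_e$ has a single $1$, in position $(o_e,o_e)$.
- If $e$ is an edge of $\widehat\Gamma_a$, then $R_e$ is the adjacency matrix of the matching that joins $(i,\sigma)$ to $(j,\sigma)$ for all $\sigma$. Otherwise $R_e=0$.

Each matrix $R_e+Z_e$ has spectral radius $1$. There are $|\Gamma|\le q$ blocks so far, and we add copies of one of them until there are $q$. The total dimension satisfies $m\ge(D+1)r'\ge r$. Call this tensor $\mathcal A^0$.

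*Step 2: split factors.* Let $Q$ be an orthogonal projector on one block, with root $a$. Let $Q_{ij}$ be its $M\times M$ submatrix for the vertices $i,j$ of $\widehat\Gamma_a$. For an edge $e=\{i,j\}$ of $\widehat\Gamma_a$, with $j$ the end farther from the root,

$$
\|QR_eQ\|^2=2\operatorname{tr}(Q_{ii}Q_{jj})+2\operatorname{tr}(Q_{ij}Q_{ij})\le2\operatorname{tr}Q_{jj}+2\|Q_{ij}\|^2 .
$$

Since $\Gamma_a$ is a tree, each $j$ is the farther end of at most $N$ edges. Also $\sum_e2\|Q_{ij}\|^2\le\|Q\|^2=\operatorname{tr}Q$. Hence

$$
\sum_e\|QR_eQ\|^2\le(2N+1)\operatorname{tr}Q,\qquad \sum_e\|QZ_eQ\|^2=\sum_eQ(o_e,o_e)^2\le\operatorname{tr}Q .
$$

Use the triangle inequality and sum over the blocks. For $\mathcal A^0$, every block diagonal orthogonal projector $Q$, of any rank, then satisfies

$$
f(Q)\le(\sqrt{2N+1}+1)^2\operatorname{tr}Q. \tag{5.2}
$$

*Step 3: a factor that mixes the blocks.* We use a radial profile of the kind that appears in proofs of the Alon–Boppana bound [10, 13]. Let

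$$
\xi_l=\sqrt{\frac2{L+2}}\,\sin\frac{(l+1)\pi}{L+2},\qquad l=0,\dots,L .
$$

This is the unit Perron vector of a path on $L+1$ vertices, so

$$
\sum_{l=0}^L\xi_l^2=1,\qquad \sum_{l=0}^{L-1}\xi_l\xi_{l+1}=\cos\frac\pi{L+2}.
$$

Define a matrix $X$ with $r'$ columns, indexed by the pairs $(i,\sigma)$ with $i$ a vertex of $\widehat\Gamma$. Let $i$ lie over the vertex $x$ of $\Gamma$. For each $a$ at distance $l\le L$ from $x$, column $(i,\sigma)$ has the entry $\xi_l/\sqrt{d_l}$ in row $(i,\sigma)$ of block $a$. All other entries, including those in the added blocks, are zero. The columns have disjoint supports and squared norm $\sum_ld_l\xi_l^2/d_l=1$. So they are orthonormal.

Let $e=\{i,j\}$ lie over the edge $xy$ of $\Gamma$. For $0\le l\le L-1$, exactly $(D-1)^l$ roots have distance $l$ from $x$ and distance $l+1$ from $y$. The same holds with $x$ and $y$ exchanged, and these are all the roots whose tree contains $xy$. Thus slice $e$ of the core tensor has $2M$ entries equal to

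$$
\rho=2\sum_{l=0}^{L-1}\frac{(D-1)^l}{\sqrt{d_ld_{l+1}}}\,\xi_l\xi_{l+1}>\frac{2\sqrt{D-1}}D\cos\frac\pi{L+2}.
$$

Here the fraction in the sum equals $\sqrt{D-1}/D$ for $l\ge1$, and has the larger value $1/\sqrt D$ for $l=0$. Summing over the slices gives

$$
f(XX^{\mathsf T})=2Mn\rho^2>4Nr'\Big(1-\frac1D\Big)\cos^2\frac\pi{L+2}. \tag{5.3}
$$

*Step 4: normalization, and proof of (a).* Add $\epsilon>0$ to every entry of every diagonal block of every slice. Then divide each such block by its spectral radius. By Section 2.3, the slices of the resulting tensor $\mathcal A$ are normalized adjacency matrices of weighted graphs with components $\mathcal I_1,\dots,\mathcal I_q$. Moreover, $\mathcal A\to\mathcal A^0$ as $\epsilon\to0$.

Put $K=(\sqrt{2N}+2)^2$, which exceeds the constant in (5.2). The nonzero block diagonal orthogonal projectors form a compact set. We can therefore fix $\epsilon$ so small that $\mathcal A$ satisfies (5.3) and

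$$
f(Q)\le K\operatorname{tr}Q\quad\text{for all block diagonal orthogonal projectors }Q. \tag{5.4}
$$

In particular $\Psi\le Kr$.

Completing $X$ to $r$ orthonormal columns cannot decrease $f$. Each of $N^{-1/2}$, $D^{-1}$, $L^{-2}$ and $\nu^{-1/2}$ is $O(\delta(\nu))$. So (5.1) and (5.3) give, for an absolute constant $C_1$,

$$
\Phi\ge2Kr\big(1-C_1\delta(\nu)\big). \tag{5.5}
$$

This proves (a).

*Step 5: proof of (b).* Let $U$ be a solution. Let $P=\sum_aU_aU_a^{\mathsf T}$ be the block diagonal part of $UU^{\mathsf T}$, with nonzero eigenvalues $y_{ai}\le1$ and eigenvectors $x_{ai}$. For $s,t\in(0,1]$,

$$
h(s,t)\le\min\Big(\frac s{1+s},\frac t{1+t}\Big).
$$

Let $Q_\theta$ be the orthogonal projector onto the span of those $x_{ai}$ with $y_{ai}/(1+y_{ai})>\theta$. Lemma 4.3 and (5.4) give

$$
\Phi\le2H(P)\le2\int_0^1f(Q_\theta)\,d\theta\le2K\sum_{a,i}\frac{y_{ai}}{1+y_{ai}}\le2K\Big(r-\frac12\|P\|^2\Big).
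$$

Comparison with (5.5) shows that $\|P\|^2\le2C_1\delta(\nu)\,r$. If $V$ is split, then $VV^{\mathsf T}$ is block diagonal, and therefore

$$
\|U^{\mathsf T}V\|^2=\langle P,VV^{\mathsf T}\rangle\le\sqrt r\,\|P\|\le r\sqrt{2C_1\delta(\nu)} .\qquad∎
$$

Theorems 4.4 and 5.1 together prove (1.2).

The case $r=q$ is the direct multiway analogue of the setting in [6]. Every slice then has the eigenvalue $1$ with multiplicity exactly $q$, and its eigenspace has a basis in indicator form. The blocks are positive, hence irreducible. Since $\Phi>\Psi$, the best approximation is strictly better than any approximation confined to one block. Thus the analogues of all hypotheses of [6, Proposition 5.2] hold, except uniqueness.

The failure persists under small perturbations.

**Corollary 5.2.** *Let $\mathcal A$ be as in Theorem 5.1. For every tensor with symmetric slices that is sufficiently close to $\mathcal A$, block diagonal or not, conclusion (b) holds with $2C$ in place of $C$.*

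*Proof.* Otherwise there are tensors converging to $\mathcal A$, with solutions and split matrices that violate the bound. By compactness we may assume that the solutions and the split matrices converge. Their limits are a solution for $\mathcal A$ and a split matrix, and they contradict (b). ∎

## 6. Conclusions

For tensors with symmetric, block diagonal slices, requiring the common factor to respect the blocks costs at most a factor $2$ in the squared norm of the core tensor. This holds for all dimensions, ranks and numbers of blocks. The constant cannot be lowered, even for normalized adjacency tensors in which all graphs have the same components. The worst ratio approaches $2$ at the rate $(\log\log\nu/\log\nu)^2$.

Consequently, a multiway version of the structure theorem in [6], exact or approximate, needs hypotheses beyond reducibility and normalization of the slices.

Our bounds concern the captured norm rather than the residual, and they match only for large $\nu$. For $q=r=2$ we have shown that the worst ratio exceeds $1$, but we have not determined its value.

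## Appendix A. A Coupling with Constant Sum

We use the following theorem of Wang and Wang [14], also stated in [15, Section 2.2(e)]. *Suppose that $\ell$ distributions have nonincreasing densities on their supports $[0,b_i]$ and have means $\mu_i$. If*

$$
\max_ib_i\le\sum_i\mu_i\le\sum_ib_i-\max_ib_i, \tag{A.1}
$$

*then there are random variables with these distributions whose sum is almost surely constant.*

**Lemma A.1.** *Let $\ell\ge2$, and let $g_1,\dots,g_\ell:[0,1]\to[0,r]$ be continuous, convex and nondecreasing, with $g_i(0)=0$ and $\sum_i\int_0^1g_i=r$. Then there are random variables $u_1,\dots,u_\ell$, each uniform on $[0,1]$, such that $\sum_ig_i(u_i)=r$ almost surely.*

*Proof.* For $0<\epsilon<1$, the functions

$$
g_i^\epsilon(u)=(1-\epsilon)g_i(u)+2\epsilon ru/\ell
$$

satisfy the same hypotheses and have slope at least $2\epsilon r/\ell$. Put $b_i=g_i^\epsilon(1)\le r$.

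For uniform $u$, the distribution function of $g_i^\epsilon(u)$ on $[0,b_i]$ is the inverse of $g_i^\epsilon$. It is concave and Lipschitz, so there is a nonincreasing density. The means add up to $r$, and convexity gives $\mu_i\le b_i/2$. Hence $\sum_ib_i\ge2r$, and (A.1) holds.

Applying the inverse functions to the resulting random variables, we obtain uniform variables $u_i^\epsilon$ with $\sum_ig_i^\epsilon(u_i^\epsilon)=r$. Then

$$
\Big|\sum_ig_i(u_i^\epsilon)-r\Big|\le\epsilon\ell r .
$$

Their joint laws on $[0,1]^\ell$ have a weak limit point as $\epsilon\to0$. It has uniform marginals, and by continuity of the $g_i$ it is supported where $\sum_ig_i(u_i)=r$. ∎

## Appendix B. Lemma for Two Uniform Variables

**Lemma B.1.** *There is an absolute constant $\gamma\in(0,1]$ with the following property. Let $u,u'$ be uniform on $[0,1]$, with any joint distribution, and let $p_y=p_y(u,u')$ be as in (4.2). Then*

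$$
\mathbb E[p_sp_t]\ge(1+\gamma s/t)\,h(s,t),\qquad0<s\le t\le1 .
$$

*Proof.* Let $\omega(s,t)$ be the infimum of the left side over all joint distributions. Put $z=s/t$, so that $h=s/(1+z)$. For $s\le\frac12$,

$$
\omega(s,t)\ge\int_0^1g_sg_t=\int_0^{2s}\Big(1-\frac\theta{2s}\Big)\Big(1-\frac\theta{2\bar t}\Big)d\theta=s-\frac{s^2}{3\bar t}. \tag{B.1}
$$

If $t\le\frac12$, this gives

$$
\omega/h\ge(1-z/3)(1+z)\ge1+z/3 .
$$

If $t>\frac12$ and $z\le\frac14$, then $s\le z$, and it gives

$$
\omega/h\ge(1-2z/3)(1+z)\ge1+z/6 .
$$

The remaining pairs lie in the compact set where $\frac12\le t\le1$ and $t/4\le s\le t$. The map $y\mapsto p_y$ is continuous in the supremum norm, so $\omega$ is continuous on this set. It therefore suffices to prove $\omega>h$ at each of its points.

*Case $s\le\frac12$.* By (B.1),

$$
\frac\omega h\ge\Big(1-\frac{2s}3\Big)\Big(1+\frac st\Big)\ge\Big(1-\frac{2s}3\Big)(1+s)=1+\frac{s(1-2s)}3\ge1 .
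$$

One of the last two inequalities is strict unless $(s,t)=(\frac12,1)$.

At that point $p_sp_t=u^2+u\min(u',1-u)$. The event $\{\frac14\le u\le\frac34,\ u'\ge\frac14\}$ has probability at least $\frac14$, and on it the second term is at least $\frac1{16}$. Hence $\omega\ge\frac13+\frac1{64}>\frac13=h$.

*Case $s>\frac12$.* Put

$$
\kappa=2s-1,\qquad\alpha=\frac1{1+\kappa},\qquad\beta=1-\alpha\in(0,\tfrac12].
$$

Then

$$
p_t\ge p_s=\min(1,u+\kappa u')\ge\min(u,\alpha)+\kappa\min(u',\alpha).
$$

Direct integration gives $\mathbb E\min(u,\alpha)^2=\alpha^2(1+2\beta)/3$. By the rearrangement inequality,

$$
\mathbb E[\min(u,\alpha)\min(u',\alpha)]\ge\int_0^1\min(\theta,\alpha)\min(1-\theta,\alpha)\,d\theta=\frac16-\frac{\beta^3}3 .
$$

We have $\kappa\alpha=\beta$ and $\beta+\beta^2<\kappa\le1$. Therefore

$$
3\omega\ge(\alpha^2+\beta^2)(1+2\beta)+\kappa(1-2\beta^3)>1+\beta-\beta^2+2\beta^3 .
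$$

On the other hand, $h(s,t)\le s/(1+s)=1/(3-2\beta)$. The identity

$$
(1+\beta-\beta^2+2\beta^3)(3-2\beta)-3=\beta(1-\beta)(1-2\beta)^2\ge0
$$

now shows that $\omega>h$. ∎
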